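# An open mapping theorem for quadratic programming with one quadratic constraint in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonconvex quadratic function is minimized in a complex Hilbert space under one nonconvex quadratic constraint, with no coercivity or closed range assumption. We ask whether the existence of solutions forces their stability. For almost every linear term it does, at all levels of the constraint at once: any solution is unique and depends analytically on the data. If two kernels are finite dimensional, existence for an open set of data gives local bounds, and continuity wherever the solution is unique. Existence for all data always gives a linear a priori bound modulo these kernels. We also show that the known criterion for existence for all data is not sufficient, and we supply the missing condition.

## 1 Introduction

Quadratic programming with one quadratic constraint (QP1QC) includes the trust region subproblem and constrained least squares. Its finite dimensional theory is classical [13]. In Hilbert spaces, existence and stability of solutions were studied in [6, 5] for convex constraints and an objective whose quadratic part is a Legendre form. Results for nonconvex constraints can be found in [1, 3]. Gonzalez Zerbo, Maestripieri and Martínez Pería [9, 10, 11] approached one indefinite constraint through linear operator pencils, and in [11] they allowed operators with non-closed range. We work in their setting.

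Let $A,B$ be bounded selfadjoint indefinite operators on a complex separable Hilbert space $\mathcal H$. Given $a,b\in\mathcal H$ and $\beta\in\mathbb R$, set
$$f(x)=\langle Ax,x\rangle+2\operatorname{Re}\langle a,x\rangle,\qquad g(x)=\langle Bx,x\rangle+2\operatorname{Re}\langle b,x\rangle .$$

**Problem 1.** Minimize $f(x)$ subject to $g(x)\le\beta$.

**Problem 2.** Minimize $f(x)$ subject to $g(x)=\beta$.

Solutions have Lagrange multipliers in the interval $[\lambda_-,\lambda_+]$ on which $A+\lambda B$ is positive semidefinite. If $\lambda_->0$ the two problems have the same solutions, and otherwise Problem 1 has none [11, Thm. 3.5]. So we only discuss Problem 2. We take $a$ and $b$ in $\mathcal D=R(A)+R(B)$, which is a Hilbert space with its range norm.

The question of this paper is the following. *Does the mere existence of solutions force them to depend stably on the data?*

Without the constraint, Banach's open mapping theorem answers it. A linear equation is either solvable for a meagre set of data only, or solvable for all data with a bound modulo the kernel. With the constraint, the operator $A+\lambda B$ in the normal equation changes with the data, so uncountably many ranges are involved. The graph of the solution map is not convex, so the Robinson–Ursescu theorem [14] does not apply. The generic well-posedness results of [15, 16] need finite dimension or boundedness, and here even generic existence can fail.

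We answer the question under three successively stronger assumptions of existence.

- *Existence for one instance* (Theorem 3.4). Fix $b$, and let $a$ lie outside a certain set which is both meagre and Haar null. Then at every level $\beta$ where a solution exists, it is unique, persists under perturbation, and is analytic in $(\beta,a,b)$. These levels form a diffeomorphic copy of $\Omega=\{\lambda\in[\lambda_-,\lambda_+]:R(A+\lambda B)=\mathcal D\}$, and $\Omega$ can be any open subset of $(\lambda_-,\lambda_+)$.
- *Existence for an open set of instances* (Theorem 3.7). Solutions are locally bounded exactly when $B$ is uniformly definite on the relevant kernels $N(A+\lambda_\pm B)$, which is automatic if these are finite dimensional. In that case uniqueness implies continuous dependence. Thus the third of Hadamard's conditions follows from the other two.
- *Existence for all instances* (Theorem 4.2). Every solution satisfies
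$$\operatorname{dist}\big(x,\,N(A+\lambda_-B)+N(A+\lambda_+B)\big)\le C\big(\|a\|_{\mathcal D}+\|b\|_{\mathcal D}+|\beta|^{1/2}\big).$$

The last result requires knowing when all instances are solvable. A criterion is stated in [11, Thm. 4.10]. Its conditions are necessary, but Proposition 4.4 shows that they are not sufficient. Theorem 4.2 gives the exact criterion, and allows $b\in\mathcal D$ instead of $b\in R(B)$. The missing condition is that both kernels be $B$-complementable, that is, compatible with $B$ in the sense of [4].

Section 2 contains the results on pencils. The main one, Theorem 2.4, says that almost every vector avoids all the proper ranges $R(A+\lambda B)$ simultaneously. The closest result we know is that of Vrbová [17], by which the local spectrum of a generic vector is the whole surjectivity spectrum. That result excludes analytic families of solutions, whereas we must exclude a solution at each single real $\lambda$. Section 3 treats the first two assumptions above and Section 4 the third. Two constructions are deferred to the Appendix.

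## 2 Some results on range additivity along a linear operator pencil

We write $R(T)$ and $N(T)$ for the range and nullspace of an operator $T$, and $A_\lambda=A+\lambda B$. The letter $C$ denotes a constant that may change from line to line.

**Hypothesis 2.1.** $N(A)\cap N(B)=\{0\}$, and $\{\lambda\in\mathbb R:A_\lambda\ge0\}=[\lambda_-,\lambda_+]$ with $\lambda_-<\lambda_+$.

Subsection 4.1 explains why nothing is lost by assuming this. Set
$$\rho=\tfrac12(\lambda_-+\lambda_+),\qquad \kappa=\tfrac12(\lambda_+-\lambda_-),\qquad W=A_\rho^{1/2}.$$
By [11, Prop. 2.4 and Lemma 2.6], $W$ is injective and $B=WGW$ for a bounded selfadjoint operator $G$. Hence
$$A_\lambda=WS_\lambda W,\qquad S_\lambda:=I+(\lambda-\rho)G. \tag{2.1}$$
Since $R(W)$ is dense, $S_{\lambda_\pm}=I\pm\kappa G\ge0$. So $\|G\|\le1/\kappa$, and for $\lambda\in(\lambda_-,\lambda_+)$ the operator $S_\lambda$ is positive and invertible and $A_\lambda$ is injective.

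Put $N_\pm=N(A_{\lambda_\pm})$. For $v\in N_\pm$ and $x\in\mathcal H$,
$$GWv=\mp\kappa^{-1}Wv,\qquad \langle Bv,x\rangle=\mp\kappa^{-1}\langle Wv,Wx\rangle. \tag{2.2}$$
We say that $B$ is *uniformly definite* on $N(A_\lambda)$ if $\|v\|^2\le C|\langle Bv,v\rangle|$ there. By (2.2) this is equivalent to $\|v\|\le C\|Wv\|$. It holds whenever $N(A_\lambda)$ is finite dimensional.

The space $\mathcal D=R(A)+R(B)$ is a separable Hilbert space with the norm
$$\|c\|_{\mathcal D}^2=\min\{\|x_1\|^2+\|x_2\|^2:\ c=Ax_1+Bx_2\}.$$
Both $A$ and $B$ are contractions from $\mathcal H$ to $\mathcal D$. By (2.1), $\mathcal D\subseteq R(W)$ and $W^{-1}:\mathcal D\to\mathcal H$ is bounded. Define
$$\Omega=\{\lambda\in[\lambda_-,\lambda_+]:R(A_\lambda)=\mathcal D\},\qquad \Sigma=[\lambda_-,\lambda_+]\setminus\Omega .$$
Note that $R(A_\lambda)=\mathcal D$ if and only if $R(B)\subseteq R(A_\lambda)$.

**Lemma 2.2.** *The set $\Omega$ is an open subset of $(\lambda_-,\lambda_+)$, and $A_\lambda:\mathcal H\to\mathcal D$ is invertible for $\lambda\in\Omega$.*

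*Proof.* If $\lambda\in\Omega$, Douglas' lemma [7] gives $B^2\le C^2A_\lambda^2$. The square root is operator monotone, so $\pm B\le|B|\le CA_\lambda$. Hence $\lambda$ is not an endpoint. Then $A_\lambda$ is injective as well as onto $\mathcal D$, and invertibility is an open condition. ∎

There is no other restriction on $\Omega$. The next proposition is proved in the Appendix.

**Proposition 2.3.** *For every open set $O\subseteq(1,3)$ there are compact indefinite operators $A,B$ satisfying Hypothesis 2.1 with $[\lambda_-,\lambda_+]=[1,3]$, $N_\pm\ne\{0\}$ and $\Omega=O$.*

A Borel set $M\subseteq\mathcal D$ is *Haar null* if there is a random vector $\xi$ in $\mathcal D$ such that $\Pr(c+\xi\in M)=0$ for every $c\in\mathcal D$. Such sets have empty interior and are stable under countable unions [2]. We call a set *negligible* if it is contained in a countable union of closed Haar null sets, and "almost every" refers to this notion. A negligible set is meagre and is contained in a Haar null set. Proper closed affine subspaces are negligible.

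**Theorem 2.4.** *For every $b\in\mathcal D$, the set*
$$M_b=\{a\in\mathcal D:\ a+\lambda b\in R(A_\lambda)\text{ for some }\lambda\in\Sigma\}$$
*is negligible.*

*Proof.* In this proof, vectors of $\mathcal D$ are measured with the norm and inner product of $\mathcal D$. For a compact set $F\subseteq\Sigma$ and $n\in\mathbb N$, let
$$M(F,n)=\{A_\lambda x-\lambda b:\ \lambda\in F,\ \|x\|\le n\}.$$
This set is closed in $\mathcal D$, by weak compactness of the balls of $\mathcal H$. It suffices to cover $\Sigma$ by countably many such $F$ for which every $M(F,n)$ is Haar null.

Let $A_\lambda^\#:\mathcal D\to\mathcal H$ be the adjoint of $A_\lambda:\mathcal H\to\mathcal D$, and put $L_\lambda=A_\lambda A_\lambda^\#$. For $\lambda\in\Sigma$ the positive operator $L_\lambda$ is not invertible. Let $\Sigma_2$ consist of those $\lambda\in\Sigma$ such that, for every $\varepsilon>0$, some two dimensional subspace $V\subseteq\mathcal D$ satisfies $\|A_\lambda^\#|_V\|\le\varepsilon$. The set $\Sigma_2$ is compact.

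*Step 1: the points of $\Sigma\setminus\Sigma_2$.* Let $\lambda_0$ be such a point. By the spectral theorem, $0$ is a simple isolated eigenvalue of $L_{\lambda_0}$. Let $h$ be a unit eigenvector. For $\lambda$ in a small compact interval $J$ centred at $\lambda_0$, the Riesz projection $Q_\lambda$ of $L_\lambda$ for a fixed small disc about $0$ has rank one and is smooth in $\lambda$. Shrinking $J$, we may assume that $h_\lambda=Q_\lambda h$ satisfies $\langle h,h_\lambda\rangle\neq0$.

If $\lambda\in J\cap\Sigma$, the eigenvalue in the disc must be $0$, so $h_\lambda\perp R(A_\lambda)$. Therefore, for $c\in\mathcal D$ and $z\in\mathbb C$, the condition $c+zh\in M(J\cap\Sigma,n)$ implies
$$z=-\frac{\langle c+\lambda b,h_\lambda\rangle}{\langle h,h_\lambda\rangle}\qquad\text{for some }\lambda\in J.$$
These points lie on a smooth curve in $\mathbb C$, which has area zero. Taking $\xi=\zeta h$ with $\zeta$ uniform in the unit disc shows that $M(J\cap\Sigma,n)$ is Haar null. Countably many such intervals cover $\Sigma\setminus\Sigma_2$.

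*Step 2: the set $\Sigma_2$.* For $k\in\mathbb N$, divide $[\lambda_-,\lambda_+]$ into $m=2^k$ equal intervals. If the $j$-th interval meets $\Sigma_2$, choose a point $\lambda_j$ of the intersection and a two dimensional subspace $V_j$ with $\|A_{\lambda_j}^\#|_{V_j}\|\le1/m$. Let $\Pi_j$ be the orthogonal projection onto $V_j$, so that $\|\Pi_jA_{\lambda_j}\|\le1/m$.

Let $a=A_\lambda x-\lambda b\in M(\Sigma_2,n)$, with $\lambda$ in the $j$-th interval. Then $a+\lambda_jb=A_{\lambda_j}x+(\lambda-\lambda_j)(Bx-b)$, and so
$$\|\Pi_j(a+\lambda_jb)\|\le \ell/m,\qquad \ell:=n+2\kappa(n+\|b\|). \tag{2.3}$$

Take independent random vectors $\eta_j$, uniform in the unit ball of $V_j$, and set $\xi_k=m^{-5/8}\sum_j\eta_j$. Then $\mathbb E\|\xi_k\|^2\le m^{-1/4}$. Fix $c\in\mathcal D$ and condition on all $\eta_i$ with $i\ne j$. Inequality (2.3) for $a=c+\xi_k$ confines $\eta_j$ to a ball of radius $\ell m^{-3/8}$. As $V_j$ has real dimension four, this has probability at most $\ell^4m^{-3/2}$. Summing over $j$,
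$$\Pr\big(c+\xi_k\in M(\Sigma_2,n)\big)\le \ell^4\,2^{-k/2}\qquad\text{for every }c\in\mathcal D. \tag{2.4}$$

We finish with the usual infinite convolution argument. Choose the $\xi_k$ independent. Since $\sum_k\mathbb E\|\xi_k\|<\infty$, the series $\xi=\sum_k\xi_k$ converges almost surely. Conditioning on all terms but the $k$-th shows that (2.4) holds with $\xi$ in place of $\xi_k$, for every $k$. Hence $M(\Sigma_2,n)$ is Haar null. ∎

The following range condition was introduced in [11], where $S_\lambda$ is written as $DD^*$:
$$R(A_\lambda)=\mathcal D\cap R(WS_\lambda). \tag{2.5}$$
The inclusion $\subseteq$ always holds. For $\lambda\in(\lambda_-,\lambda_+)$, condition (2.5) just says that $\lambda\in\Omega$.

**Lemma 2.5.** *If $\lambda\in[\lambda_-,\lambda_+]$ satisfies (2.5), there is a constant $C_\lambda$ such that*
$$\operatorname{dist}(x,N(A_\lambda))\le C_\lambda\big(\|A_\lambda x\|_{\mathcal D}+\|Wx\|\big),\qquad x\in\mathcal H .$$
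*If moreover $B$ is uniformly definite on $N(A_\lambda)$, the left side can be replaced by $\|x\|$.*

*Proof.* The space $\mathcal Y=\{y\in\mathcal H:WS_\lambda y\in\mathcal D\}$ is complete with the norm $\|y\|+\|WS_\lambda y\|_{\mathcal D}$. By (2.5), each $y\in\mathcal Y$ determines a unique $\Gamma y\in N(A_\lambda)^\perp$ with $A_\lambda\Gamma y=WS_\lambda y$. The linear map $\Gamma:\mathcal Y\to\mathcal H$ has closed graph, so it is bounded.

Now $\Gamma Wx=x-v$, where $v$ is the orthogonal projection of $x$ onto $N(A_\lambda)$. This gives the first assertion. The second follows from $\|v\|\le C\|Wv\|\le C(\|Wx\|+\|W\|\,\|x-v\|)$. ∎

## 3 Dependence of the solutions on the data

An *instance* is a triple $\omega=(\beta,a,b)$ in the real Banach space $\mathcal X=\mathbb R\times\mathcal D\times\mathcal D$. Let $\mathcal Z(\omega)$ be the corresponding set of solutions to Problem 2, and put
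$$|\omega|=\|a\|_{\mathcal D}+\|b\|_{\mathcal D}+|\beta|^{1/2}.$$
We call $\omega$ *stable* if every instance in a neighbourhood of $\omega$ has exactly one solution, and this solution is a real analytic $\mathcal H$-valued function of the instance.

**Theorem 3.1** ([11, Thm. 3.3]). *A vector $x$ belongs to $\mathcal Z(\beta,a,b)$ if and only if $g(x)=\beta$ and $A_\lambda x=-(a+\lambda b)$ for some $\lambda\in[\lambda_-,\lambda_+]$.*

Such a $\lambda$ is called a *multiplier*. As in [11], we change variables to $y=Wx$. Put $p=W^{-1}a$, $q=W^{-1}b$ and
$$\tilde f(y)=\langle(I-\rho G)y,y\rangle+2\operatorname{Re}\langle p,y\rangle,\qquad \tilde g(y)=\langle Gy,y\rangle+2\operatorname{Re}\langle q,y\rangle .$$
Then $f=\tilde f\circ W$ and $g=\tilde g\circ W$. Consider the following system in $(\lambda,y)\in[\lambda_-,\lambda_+]\times\mathcal H$:
$$S_\lambda y=-(p+\lambda q),\qquad \tilde g(y)=\beta . \tag{3.1}$$
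A vector $x$ is a solution with multiplier $\lambda$ exactly when $(\lambda,Wx)$ satisfies (3.1).

**Lemma 3.2.** *Let $(\lambda,y)$ satisfy (3.1).*

*i) If $(\mu,y')$ also satisfies (3.1), then so does $(\lambda,y')$.*

*ii) $\|y\|\le C|\omega|$, where $C$ depends only on $A$ and $B$.*

*Proof.* Expanding $\tilde f+\lambda\tilde g$ about $y$ gives
$$\tilde f(y')-\tilde f(y)=\langle S_\lambda(y'-y),y'-y\rangle\ge0\qquad\text{whenever }\tilde g(y')=\beta. \tag{3.2}$$

i) By symmetry $\tilde f(y')=\tilde f(y)$, so $S_\lambda(y'-y)=0$.

ii) Fix $e_\pm$ with $\langle Ge_\pm,e_\pm\rangle=\pm1$. Let $y'=\theta|\beta|^{1/2}e_\pm$, where the sign is that of $\beta$ and the unimodular $\theta$ makes $\operatorname{Re}\langle q,y'\rangle=0$. Then $\tilde g(y')=\beta$. With $u=p+\rho q$ we have $(\tilde f+\rho\tilde g)(w)=\|w+u\|^2-\|u\|^2$ for all $w$. So (3.2) gives $\|y+u\|\le\|y'+u\|$, and hence $\|y\|\le 2\|u\|+\|y'\|\le C|\omega|$. ∎

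By i), all solutions of an instance have the same multipliers, and a solution with a multiplier in $(\lambda_-,\lambda_+)$ is unique.

For $\lambda\in(\lambda_-,\lambda_+)$ define
$$y_\lambda=-S_\lambda^{-1}(p+\lambda q),\qquad \varphi(\lambda)=\tilde g(y_\lambda),\qquad r=Gy_\rho+q .$$
Thus $\varphi$ is the secular function familiar from the finite dimensional theory [13].

**Lemma 3.3.** *The following hold.*

*i) $y_\lambda=y_\rho-(\lambda-\rho)S_\lambda^{-1}r$ and $\varphi'(\lambda)=-2\langle S_\lambda^{-3}r,r\rangle$.*

*ii) If $\varphi$ is bounded below, then $r\perp N(S_{\lambda_+})$ and $y_\lambda$ converges in norm as $\lambda\uparrow\lambda_+$.*

*Proof.* i) The first formula is checked by applying $S_\lambda$. It gives $Gy_\lambda+q=S_\lambda^{-1}r$. Differentiating $S_\lambda y_\lambda=-(p+\lambda q)$ then gives $\frac{d}{d\lambda}y_\lambda=-S_\lambda^{-2}r$, and the formula for $\varphi'$ follows.

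ii) Since $\varphi$ is nonincreasing, it is bounded on $[\rho,\lambda_+)$. Lemma 3.2 ii), applied at the level $\varphi(\lambda)$, shows that $y_\lambda$ is bounded there. So $S_\lambda^{-1}r$ is bounded as $\lambda\uparrow\lambda_+$.

Let $\nu$ be the spectral measure of $G$ associated with $r$. Fatou's lemma gives $\int(1+\kappa t)^{-2}d\nu(t)<\infty$. In particular $\nu$ has no atom at $-1/\kappa$, that is, $r\perp N(S_{\lambda_+})$. For $0\le\gamma<\kappa$ and $t>-1/\kappa$ we have $0<(1+\gamma t)^{-1}\le\max\{1,(1+\kappa t)^{-1}\}$. Dominated convergence shows that $S_\lambda^{-1}r$ converges in norm. ∎

Changing the signs of $B,b,\beta,\lambda$ leaves Problem 2 unchanged and exchanges the endpoints. We therefore give endpoint arguments only for $\lambda_+$.

**Theorem 3.4.** *Fix $b\in\mathcal D$. For almost every $a\in\mathcal D$ we have $\varphi'<0$, and for all $\beta\in\mathbb R$ the following conditions are equivalent:*

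*i) $\mathcal Z(\beta,a,b)\ne\varnothing$;*

*ii) $\beta\in\varphi(\Omega)$;*

*iii) $(\beta,a,b)$ is stable.*

*Proof.* The vector $r$ is a continuous affine function of $a\in\mathcal D$. Its linear part $-GW^{-1}$ is nonzero, because $GW^{-1}A_\rho=GW\neq0$. So $\{a:r=0\}$ is negligible. Take $a$ outside this set and outside the negligible set $M_b$ of Theorem 2.4. Then $\varphi'<0$ by Lemma 3.3.

i)→ii) A multiplier $\lambda$ satisfies $a+\lambda b\in R(A_\lambda)$, so $\lambda\in\Omega$. The solution $x$ has $Wx=y_\lambda$, and thus $\beta=\varphi(\lambda)$.

ii)→iii) We use the standard implicit function argument of sensitivity analysis [8]. The function $\varphi$ is real analytic in $(\lambda,a,b)$, and its derivative in $\lambda$ is nonzero. So for instances $\omega'=(\beta',a',b')$ near $(\beta,a,b)$, the equation $\varphi=\beta'$ has a solution $\lambda(\omega')$ in the open set $\Omega$, analytic in $\omega'$. By Lemma 2.2,
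$$x(\omega')=-A_{\lambda(\omega')}^{-1}\big(a'+\lambda(\omega')b'\big)$$
is well defined and analytic. It is a solution by Theorem 3.1, and the only one by Lemma 3.2 i).

iii)→i) This is immediate. ∎

In particular, if $\Omega=\varnothing$, then for almost every $a$ there is no solution at any level.

**Corollary 3.5.** *Assume that $N_-$ and $N_+$ are nonzero, and fix $b\in\mathcal D$. For almost every $a$, the function $\varphi$ is a diffeomorphism from $(\lambda_-,\lambda_+)$ onto $\mathbb R$ which carries $\Omega$ onto the set of levels admitting a solution.*

*Proof.* Only surjectivity remains to be shown. Fix $0\ne v\in N_+$. If $\varphi$ is bounded below, Lemma 3.3 and (2.2) give
$$0=\langle r,Wv\rangle=\kappa^{-1}\langle a+\lambda_+b,v\rangle .$$
Since $\mathcal D$ is dense in $\mathcal H$, this confines $a$ to a closed affine hyperplane of $\mathcal D$. The same holds if $\varphi$ is bounded above. ∎

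So the set of solvable levels is all of $\mathbb R$, dense, or of full measure exactly when $\Omega$ has the corresponding property in $(\lambda_-,\lambda_+)$. By Proposition 2.3 there is, for example, a pencil such that for almost every $a$ the levels without a solution form a Cantor set of positive measure.

We now allow exceptional data, and assume instead that nearby instances are solvable. The first step is a local version of [11, Props. 4.7 and 4.8].

**Proposition 3.6.** *Assume that $\mathcal Z(\beta',a',b)\neq\varnothing$ for all $(\beta',a')$ near $(\beta,a)$ in $\mathbb R\times\mathcal D$. Then every multiplier $\lambda$ of $(\beta,a,b)$ satisfies (2.5).*

*Proof.* Let $x\in\mathcal Z(\beta,a,b)$ and $c=WS_\lambda y\in\mathcal D$. For $t>0$ put $a'=a-tc$ and $\beta'=\tilde g(Wx+ty)$. The pair $(\lambda,Wx+ty)$ satisfies (3.1) for the instance $(\beta',a',b)$. If $t$ is small, this instance has a solution $x'$, and Lemma 3.2 i) gives $A_\lambda x'=-(a'+\lambda b)$. Hence $tc=A_\lambda(x'-x)$. ∎

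**Theorem 3.7.** *Assume that every instance in a neighbourhood of $\omega=(\beta,a,b)$ has a solution. The following conditions are equivalent:*

*i) the sets $\mathcal Z(\omega')$ are uniformly bounded for $\omega'$ near $\omega$;*

*ii) $B$ is uniformly definite on $N(A_\lambda)$ for every multiplier $\lambda$ of $\omega$.*

*If they hold and $\mathcal Z(\omega)=\{x\}$, then $x_n\to x$ in norm whenever $\omega_n\to\omega$ and $x_n\in\mathcal Z(\omega_n)$.*

*Proof.* Fix $x\in\mathcal Z(\omega)$. If ii) fails at $\lambda$, choose $v_n\in N(A_\lambda)$ with $Wv_n\to0$ and $\|v_n\|\to\infty$. Then $x+v_n\in\mathcal Z(\beta_n,a,b)$ with $\beta_n=\tilde g(Wx+Wv_n)\to\beta$. So i) fails.

Assume ii). Let $\omega_n=(\beta_n,a_n,b_n)\to\omega$, with associated functions $f_n,g_n$, and let $x_n\in\mathcal Z(\omega_n)$ have multiplier $\lambda_n$. It suffices to prove boundedness, or convergence, along a subsequence. So assume that $\lambda_n\to\lambda$.

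*Step 1: $\lambda$ is a multiplier of $\omega$.* The sequence $Wx_n$ is bounded by Lemma 3.2 ii), and $W^{-1}$ is bounded on $\mathcal D$. Hence $f_n(x_n)-f(x_n)\to0$ and $g(x_n)\to\beta$. If $\mu$ is a multiplier of $\omega$, then $x$ minimizes $f+\mu g$, so $f(x)\le f(x_n)+\mu(g(x_n)-\beta)$. Therefore $f(x)\le\liminf f_n(x_n)$.

Likewise, $f_n(x_n)\le f_n(w)+\lambda_n(g_n(w)-\beta_n)$ for every $w\in\mathcal H$. In the limit, $f(x)\le f(w)+\lambda(g(w)-\beta)$. Thus $x$ minimizes $f+\lambda g$, and $A_\lambda x=-(a+\lambda b)$.

*Step 2: boundedness.* By Proposition 3.6 and Lemma 2.5,
$$\|w\|\le C_\lambda\big(\|A_\lambda w\|_{\mathcal D}+\|Wx'\|\big)\Big|_{x'=w}=C_\lambda\big(\|A_\lambda w\|_{\mathcal D}+\|Ww\|\big),\qquad w\in\mathcal H. \tag{3.3}$$
Also $A_\lambda x_n=-(a_n+\lambda_nb_n)+(\lambda-\lambda_n)Bx_n$. So $\|x_n\|\le C+C_\lambda|\lambda-\lambda_n|\,\|x_n\|$, and $(x_n)$ is bounded. This proves i). It also shows that $A_\lambda x_n\to A_\lambda x$ in $\mathcal D$.

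*Step 3: convergence.* Assume that $\mathcal Z(\omega)=\{x\}$, and pass to a subsequence with a weak limit $x'$. Then $x-x'\in N(A_\lambda)$. The vectors $z_n=W(x_n-x')$ tend weakly to $0$, and $S_\lambda z_n=W^{-1}A_\lambda(x_n-x')\to0$ in norm. We claim that $z_n\to0$ in norm. This is clear unless $\lambda$ is an endpoint, so let $\lambda=\lambda_+$.

Then $Gz_n+\kappa^{-1}z_n\to0$, and
$$g(x_n)=\tilde g(Wx'+z_n)=g(x')-\kappa^{-1}\|z_n\|^2+o(1).$$
Thus $\|z_n\|^2\to\kappa(g(x')-\beta)$. Suppose that $g(x')>\beta$. Then $v=x-x'$ is a nonzero vector of $N_+$. By (2.2), $t\mapsto g(x'+tv)$ is a strictly concave parabola, and it exceeds $\beta$ at $t=0$. It therefore takes the value $\beta$ twice, which gives two solutions by Theorem 3.1. This contradiction proves the claim.

Now (3.3) with $w=x_n-x'$ gives $x_n\to x'$. Hence $g(x')=\beta$, so $x'\in\mathcal Z(\omega)$ and $x'=x$. ∎

## 4 Necessary and sufficient conditions for existence and a priori bounds

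When $\Omega=(\lambda_-,\lambda_+)$, put $x_\lambda=-A_\lambda^{-1}(a+\lambda b)$, so that $Wx_\lambda=y_\lambda$. If $\beta=\varphi(\lambda)$ for some $\lambda$, then $x_\lambda$ is a solution. Otherwise $\varphi-\beta$ has constant sign, and by symmetry it suffices to treat $\varphi>\beta$.

**Lemma 4.1.** *Assume that $\Omega=(\lambda_-,\lambda_+)$, $N_+\neq\{0\}$ and $\varphi>\beta$. If $x_\lambda$ stays bounded as $\lambda\uparrow\lambda_+$, then $\mathcal Z(\beta,a,b)\ne\varnothing$.*

*Proof.* Let $x$ be a weak cluster point of $x_\lambda$ as $\lambda\uparrow\lambda_+$. Then $A_{\lambda_+}x=-(a+\lambda_+b)$. By Lemma 3.3, $y_\lambda\to Wx$ in norm, so $g(x)\ge\beta$. For $0\ne v\in N_+$ we have $g(x+tv)\to-\infty$ as $t\to\infty$. Hence $g(x+tv)=\beta$ for some $t\ge0$, and Theorem 3.1 applies. ∎

A closed subspace $N$ is *$B$-complementable* if $\mathcal H=N+(BN)^\perp$.

**Theorem 4.2.** *The following conditions are equivalent:*

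*i) $\mathcal Z(\omega)\ne\varnothing$ for every $\omega\in\mathcal X$;*

*ii) $\mathcal Z(\beta,a,0)\ne\varnothing$ for every $\beta\in\mathbb R$ and $a\in\mathcal D$;*

*iii) the pencil has these three properties:*

- *(a) $N_-$ and $N_+$ are nonzero;*
- *(b) every $\lambda\in[\lambda_-,\lambda_+]$ satisfies (2.5);*
- *(c) $N_-$ and $N_+$ are $B$-complementable.*

*In this case there is a constant $C$ such that*
$$\operatorname{dist}(x,N_-+N_+)\le C|\omega|\qquad\text{for all }\omega\in\mathcal X,\ x\in\mathcal Z(\omega). \tag{4.1}$$

By [11, Prop. 4.1], condition ii) is equivalent to solvability at one fixed level for all $(a,b)\in\mathcal D\times R(B)$. The necessity of (a) and (b) is due to [11].

*Proof.* Clearly i) implies ii).

ii)→iii) A solution of $(\mp1,0,0)$ is a nonzero vector in some $N(A_\lambda)$, and (2.2) shows that it lies in $N_\pm$. This is (a). Every $\lambda\in[\lambda_-,\lambda_+]$ is a multiplier of $(0,0,0)$, so Proposition 3.6 gives (b).

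For (c), take $x\in\mathcal H$ and let $y$ be the orthogonal projection of $Wx$ onto $N(S_{\lambda_+})^\perp$. The pair $(\lambda_+,y)$ satisfies (3.1) for
$$a=-A_{\lambda_+}x,\qquad b=0,\qquad \beta=\langle Gy,y\rangle .$$
Let $x'$ solve this instance. By Lemma 3.2 i), $z=Wx'-y$ lies in $N(S_{\lambda_+})$. Since $Gz=-z/\kappa$ and $z\perp y$,
$$\beta=\langle G(y+z),y+z\rangle=\beta-\kappa^{-1}\|z\|^2 .$$
Hence $Wx'=y$. Then $x-x'\in N_+$, and $x'\in(BN_+)^\perp$ by (2.2). So $N_+$ is $B$-complementable, and by symmetry so is $N_-$.

iii)→i) By (b), $\Omega=(\lambda_-,\lambda_+)$. So $T=A_\rho^{-1}B$ is bounded on $\mathcal H$, and $WT=GW$. Put $T_\lambda=I+(\lambda-\rho)T$. Since $A_\lambda=A_\rho T_\lambda$, the quantities $\|A_\lambda x\|_{\mathcal D}$ and $\|T_\lambda x\|$ are comparable, uniformly in $\lambda$.

By (2.2), $(BN_\pm)^\perp=\{x:Wx\perp WN_\pm\}$. This subspace is $T$-invariant, contains $N_\mp$, and meets $N_\pm$ only in $0$. Also $T=\mp\kappa^{-1}I$ on $N_\pm$. By (c), the projections $E_\pm$ onto $N_\pm$ along $(BN_\pm)^\perp$ are bounded. They commute with $T$, and $E_+E_-=E_-E_+=0$. Put $E_0=I-E_--E_+$. For each $x$, the vectors $WE_-x$, $WE_+x$ and $WE_0x$ are mutually orthogonal.

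The projection $E_0$ vanishes on $N(A_\lambda)$ for each $\lambda\in[\lambda_-,\lambda_+]$. So for $w\in R(E_0)$, Lemma 2.5 gives
$$\|w\|\le\|E_0\|\operatorname{dist}(w,N(A_\lambda))\le C'_\lambda\big(\|A_\lambda w\|_{\mathcal D}+\|Ww\|\big).$$
Since $\|Bw\|_{\mathcal D}\le\|w\|$, this bound on $\|w\|$ holds with constant $2C_\lambda'$ at every parameter within $1/(2C'_\lambda)$ of $\lambda$. By compactness, one constant serves for the whole interval. Take $w=E_0x$, and use $T_\lambda E_0=E_0T_\lambda$ and $\|WE_0x\|\le\|Wx\|$. We obtain
$$\|E_0x\|\le C\big(\|A_\lambda x\|_{\mathcal D}+\|Wx\|\big),\qquad x\in\mathcal H,\ \lambda\in[\lambda_-,\lambda_+]. \tag{4.2}$$
Together with Theorem 3.1 and Lemma 3.2 ii), this proves (4.1).

For existence we may assume that $\varphi>\beta$. By Lemma 4.1 it is enough to bound the three components of $x_\lambda$ for $\lambda\in[\rho,\lambda_+)$.

- By Lemma 3.3, $y_\lambda$ is bounded. So $E_0x_\lambda$ is bounded by (4.2).
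- By the same lemma, $W(x_\lambda-x_\rho)=-(\lambda-\rho)S_\lambda^{-1}r$ is orthogonal to $N(S_{\lambda_+})\supseteq WN_+$. So $E_+x_\lambda=E_+x_\rho$.
- We have $\big(1+\frac{\lambda-\rho}{\kappa}\big)E_-x_\lambda=E_-T_\lambda x_\lambda=-E_-A_\rho^{-1}(a+\lambda b)$. So $E_-x_\lambda$ is bounded. ∎

If one asks for a bound on the whole solution, then (b) and (c) can be replaced by range additivity at one point and a single inequality.

**Corollary 4.3.** *The following conditions are equivalent:*

*i) every instance has a solution, and $B$ is uniformly definite on $N_-$ and $N_+$;*

*ii) every instance has a solution, and $\|x\|\le C|\omega|$ for all $\omega\in\mathcal X$ and $x\in\mathcal Z(\omega)$;*

*iii) $N_-$ and $N_+$ are nonzero, $\Omega\ne\varnothing$, and*
$$\|x\|\le C\big(\|A_\lambda x\|_{\mathcal D}+\|Wx\|\big)\qquad\text{for all }x\in\mathcal H,\ \lambda\in[\lambda_-,\lambda_+]. \tag{4.3}$$

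*Proof.* i)→ii) We have $\|E_\pm x\|\le C\|WE_\pm x\|\le C\|Wx\|$. Combine this with (4.2) and Lemma 3.2 ii).

ii)→iii) The first two assertions follow from Theorem 4.2. Any $x$ solves the instance $(\langle Bx,x\rangle,-A_\lambda x,0)$, and $|\langle Bx,x\rangle|\le\kappa^{-1}\|Wx\|^2$. This gives (4.3).

iii)→i) Uniform definiteness is (4.3) for $\lambda=\lambda_\pm$ and $x\in N_\pm$. For $\lambda\in(\lambda_-,\lambda_+)$ we have $Wx=S_\lambda^{-1}W^{-1}A_\lambda x$, so (4.3) shows that $A_\lambda:\mathcal H\to\mathcal D$ is bounded below. Among operators that are bounded below, the invertible ones form an open and closed set. Hence $\Omega=(\lambda_-,\lambda_+)$. If $\varphi>\beta$, then Lemma 3.3 and (4.3) bound $x_\lambda$ as $\lambda\uparrow\lambda_+$, and Lemma 4.1 gives a solution. ∎

Theorem 4.10 of [11] asserts that (a) and (b) alone are sufficient. The following example, constructed in the Appendix, shows that (c) cannot be dropped.

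**Proposition 4.4.** *There is a pencil satisfying Hypothesis 2.1, (a) and (b), with $\lambda_->0$, such that $\mathcal Z(\beta,a,0)=\varnothing$ for some $\beta\in\mathbb R$ and $a\in\mathcal D$.*

### 4.1 Final remarks

1. The gap in the proof of [11, Thm. 4.10] is in the case $\langle Gw_0,w_0\rangle<\nu$, in the notation used there. A vector from the kernel at the opposite endpoint is added to $w_0$, and this does not preserve the linear equation. If $B$ is uniformly definite on $N_\pm$, then (c) follows from the Riesz representation theorem. So Theorem 4.2 confirms the statement of [11] when the kernels are finite dimensional, and when $W$ is invertible.

2. The kernels cannot be removed from (4.1). Let $K=\operatorname{diag}(1/n)$ on $\ell^2$, and take $A=3K\oplus(-1)$ and $B=(-K)\oplus1$ on $\ell^2\oplus\mathbb C$. Here $W=K^{1/2}\oplus1$ and $G=(-I)\oplus1$, so (a), (b) and (c) hold. But $B$ is not uniformly definite on $N_+=\ell^2$.

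3. Hypothesis 2.1 excludes nothing essential. For data in $\mathcal D$, both $f$ and $g$ are constant along $N(A)\cap N(B)$, so one may pass to its orthogonal complement. If no $A_\lambda$ is positive semidefinite, there are no solutions. If $\lambda_-=\lambda_+=\lambda$, the proof of Lemma 2.2 gives $R(A_\lambda)\ne\mathcal D$, and solutions can exist only for $a$ in the negligible set $R(A_\lambda)-\lambda b$.

## 5 Appendix: Proofs of Propositions 2.3 and 4.4

*Proof of Proposition 2.3.* Let $F=[1,3]\setminus O$. Define a continuous function by $\psi(s)=\operatorname{dist}(s,F)$ on $[0,3]$ and $\psi(s)=3-s$ on $[3,6]$. The set
$$\Delta=\{s+it:\ 0<s<6,\ \psi(s)<t<2\}$$
is bounded, open and connected. It contains $[4,5]$, and $\overline\Delta\cap[1,3]=F$.

Let $\mathcal B$ be the Bergman space of square integrable holomorphic functions on $\Delta$. Multiplication by $z$ is an injective operator $M_z$ on $\mathcal B$ with spectrum $\overline\Delta$. The restriction map $X:\mathcal B\to L^2(4,5)$ is compact and injective. On $\mathcal H=\mathcal B\oplus\mathbb C^2$ define
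$$A=X^*XM_z\oplus\operatorname{diag}(-1,3),\qquad B=(-X^*X)\oplus\operatorname{diag}(1,-1).$$
For $x=(h,s_1,s_2)$,
$$\langle A_\lambda x,x\rangle=\int_4^5(t-\lambda)|h(t)|^2dt+(\lambda-1)|s_1|^2+(3-\lambda)|s_2|^2 .$$
So $A$ and $B$ are compact, selfadjoint and indefinite, $B$ is injective, $[\lambda_-,\lambda_+]=[1,3]$, and $N_\pm\ne\{0\}$.

Let $1<\lambda<3$. Since $X^*X$ is injective, $R(B)\subseteq R(A_\lambda)$ holds if and only if $M_z-\lambda$ is onto. This means that $\lambda\notin\overline\Delta$, that is, $\lambda\in O$. ∎

*Proof of Proposition 4.4.* Let $K=\operatorname{diag}(1/n)$ on $\ell^2$. On $\mathcal H=\ell^2\oplus\ell^2\oplus\mathbb C$ define
$$X(h,k,s)=(Kh-k,\ k,\ s),\qquad G_0=(-I)\oplus(K-I)\oplus1,$$
$$A=X^*(I-2G_0)X,\qquad B=X^*G_0X .$$
The operator $X$ is injective with dense range, and $A_\lambda=X^*S^0_\lambda X$ with $S_\lambda^0=I+(\lambda-2)G_0$. Hence $A$ and $B$ are indefinite, and Hypothesis 2.1 holds with $[\lambda_-,\lambda_+]=[1,3]$. The kernels are $N_+=\ell^2\oplus0\oplus0$ and $N_-=0\oplus0\oplus\mathbb C$, so (a) holds.

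To check (b), let $T(h,k,s)=(k-h,(K-I)k,s)$. Then $G_0X=XT$, so
$$A_\lambda=X^*X\big(I+(\lambda-2)T\big),\qquad \mathcal D=R(X^*X).$$
In the polar decomposition $X=UW$ the factor $U$ is unitary, and $WS_\lambda=X^*S_\lambda^0U$. As $X^*$ is injective, (2.5) is equivalent to
$$R(S_\lambda^0X)=R(X)\cap R(S^0_\lambda). \tag{5.1}$$
Here $S_\lambda^0X=X(I+(\lambda-2)T)$, and $T$ is block triangular.

- For $1<\lambda<3$, the operators $I+(\lambda-2)T$ and $S^0_\lambda$ are invertible. Both sides of (5.1) equal $R(X)$.
- For $\lambda=1$, the operators $I-T$ and $S^0_1$ have range $\ell^2\oplus\ell^2\oplus0$. Both sides equal $X(\ell^2\oplus\ell^2\oplus0)$.
- For $\lambda=3$, we have $S_3^0=0\oplus K\oplus2$. Both sides equal $0\oplus R(K)\oplus\mathbb C$.

Thus (b) holds. Now choose $k_0\in\ell^2\setminus R(K)$ and put
$$a=-A_3(0,k_0,0),\qquad b=0,\qquad \beta=\langle(K-I)k_0,k_0\rangle .$$
Expanding $f+3g$ shows that, on the feasible set, $f$ differs by a constant from
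$$\Phi(h,k,s)=\langle K(k-k_0),k-k_0\rangle+2|s|^2\ge0 .$$
Moreover $g(h,k_0,s)=\beta-\|Kh-k_0\|^2+|s|^2$. So the points $(h,k_0,\|Kh-k_0\|)$ are feasible. Since $R(K)$ is dense, the infimum of $\Phi$ on the feasible set is $0$. A feasible zero of $\Phi$ would have $k=k_0$, $s=0$ and $Kh=k_0$, which is impossible. Hence $\mathcal Z(\beta,a,0)=\varnothing$. ∎

Both constructions use operators that become selfadjoint for a weaker inner product, a setting that goes back to Krein and Lax [12].
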